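# Smooth Barriers and Second-Order Conditions for Differential Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a separation theorem for bounded Lipschitz differential inclusions that satisfy a second-order midpoint condition in time and state. Every $C^{1,1}$ control system with a compact control set is locally of this kind after convexification. Suppose two bounded sets in space-time have interior balls and no trajectory leads from the first to the second. Then they are separated by a $C^{1,1}$ hypersurface that trajectories cross in one direction only, even if the reachable set touches the target. We deduce a necessary and sufficient condition for strong local optimality when the initial set and the set of improving endpoints have interior balls. For general endpoint constraints we obtain a necessary condition on subarcs, under a ball or rank condition at their ends. The class $C^{1,1}$ cannot be replaced by $C^2$.

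**Key Words.** Differential inclusion, Reachable set, Semipermeable surface, Second-order condition, Semiconcavity.

**AMS Classification.** 49K21, 34A60, 93B03.

## 1. Introduction

This paper concerns the problem

$$(P_D)\qquad \text{minimize } g(x(T))\quad\text{subject to } x'(t)\in F(t,x(t)),\quad x(0)\in C_0,\quad x(T)\in C_1 .$$

Zheng [19] treats $(P_D)$ as a finite-dimensional problem on the reachable set $R(T)$. An outer estimate of the normal cone to $R(T)$ and an inner estimate of its second-order derivative set then give a second-order necessary condition. Both estimates are one-sided, and the condition is far from sufficient. Along a strictly bang-bang control issuing from a fixed point, for instance, it has no nonzero critical direction to test. Sharper conditions are known when the control has a prescribed structure (see [1], [2], and [17]) or the Hamiltonian is smooth [7].

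We look for an exact dual description that does not depend on such structure. An arc is optimal when the reachable set misses the set of better endpoints. The natural certificate for this, going back to Isaacs [15], is a hypersurface in space-time that lies between the two sets and can be crossed in one direction only. Its normal is the adjoint arc, and its curvature plays the role of a solution of the Riccati equation. The question is whether a smooth hypersurface of this kind must exist. The boundary of the reachable set will not serve, since it may have corners.

Smooth barriers are known to exist when there is a margin of robustness [18], but at an optimal arc the margin is zero. Without a margin, barrier functions can be built from the distance to the reachable set [16], and their zero sets need not be hypersurfaces. Clarke and Vinter [10] obtain Lipschitz verification functions for calm problems. The closest results are Ilmanen's insertion lemma [14], which separates two sets without any dynamics, and the theorems of Fathi and Siconolfi [13] and Bernard [5], which give critical subsolutions of class $C^1$ and $C^{1,1}$ for Tonelli Hamiltonians. The Hamiltonian of an inclusion is in general neither smooth nor strictly convex. Also, subsolutions form a convex set, whereas functions with a one-way zero set do not.

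Our main result, Theorem 1, gives a global $C^{1,1}$ barrier between any two bounded sets with interior balls that are not joined by a trajectory. The inclusion must satisfy a second-order condition jointly in $t$ and $x$, which is more regularity in $t$ than [19] requires. Nothing is assumed about the trajectories along which the reachable set touches the target. They may be singular or chattering, and there may be a continuum of them.

The proof occupies Sections 4–6. We embed $F$ in a family of displaced inclusions, one for each level of the unknown function. We then show that a least semiconcave subsolution is also semiconvex. Comparing an envelope with the average of two of its translates is an idea of Bedford and Taylor [4]. Section 7 applies the theorem to the normals of $R(T)$ and to $(P_D)$. Section 8 derives the accessory problem and shows that the regularity is sharp.

## 2. Background Material

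Let $D(c,r)$ be the open ball with center $c$ and radius $r$, and write $\Delta_hu(z)=u(z+h)+u(z-h)-2u(z)$. We use the following terms:

- A set *has interior balls* if it is a union of open balls of one common radius. Any smaller radius will then also do.
- A function is of class $C^{1,1}$ if it has a locally Lipschitz gradient.
- A function $u$ is *$K$-semiconcave* if $u-K|\cdot|^2$ is concave. For continuous $u$ this is equivalent to $\Delta_hu\le 2K|h|^2$ for all small $h$.
- A vector $\xi$ is a *proximal normal* to $S$ at $s$ if $\langle\xi,s'-s\rangle\le M|s'-s|^2$ for some $M$ and all $s'\in S$ near $s$.

The following facts are in [8]. If $u$ is $K$-semiconcave, the vectors $q$ satisfying

$$u(y)\le u(z)+\langle q,y-z\rangle+K|y-z|^2\quad\text{for all } y$$

form a nonempty compact set, the supergradients at $z$. Moreover $u(y)=u(z)+\min_q\langle q,y-z\rangle+o(|y-z|)$. Finite minima and locally uniform limits of $K$-semiconcave functions are $K$-semiconcave, and in the second case the gradients converge almost everywhere. If both $u$ and $-u$ are semiconcave, then $u$ is of class $C^{1,1}$.

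**Lemma 1.** *Let $u$ be $K$-semiconcave and differentiable at $z$ and $z'$, where $|z-z'|\le r$. Suppose $-\Delta_hu\le S$ at both points for all $|h|\le r$. Then*

$$r\,|\nabla u(z)-\nabla u(z')|\le 2S+4Kr^2 .$$

*Proof.* Let $\ell$ and $\ell'$ be the tangent affine functions at $z$ and $z'$. On $D(z,r)$ we have $u-\ell\le Kr^2$, and therefore

$$(u-\ell)(z+h)=\Delta_hu(z)-(u-\ell)(z-h)\ge -S-Kr^2 .$$

The same bounds hold for $u-\ell'$ on $D(z',r)$. Hence $|\ell-\ell'|\le S+2Kr^2$ on the ball of radius $r/2$ about $(z+z')/2$, which gives the estimate. $\square$

## 3. Hypotheses

Write $z=(t,x)\in\mathbb R^{1+n}$. We assume throughout that the following hold for some constant $k$:

**(H1)** The images $F(z)$ are nonempty, compact, convex, and bounded by $k$. The multifunction $F$ is $k$-Lipschitz in $z$ for the Hausdorff distance.

**(H2)** For all $z,h\in\mathbb R^{1+n}$ and $v\in F(z)$ there are $v_\pm\in F(z\pm h)$ with

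$$|v_+-v_-|\le k|h|,\qquad |v_++v_--2v|\le k|h|^2 .$$

Hypothesis (H2) is a uniform, two-sided counterpart of hypothesis (H3) in [19]. Its second inequality is the midpoint property of [9]. Both hypotheses hold for $F(z)=\operatorname{co}f(z,U)$ when $U$ is compact, $f$ is continuous, and $f(\cdot,u)$ is bounded in $C^{1,1}$ uniformly in $u$. To see this, use the same controls and weights at $z$ and $z\pm h$.

Put $G(z)=\{1\}\times F(z)$, and enlarge $k$ so that $G$ also satisfies (H1) and (H2). The graphs of trajectories are the solutions of $z'\in G(z)$. The Hamiltonians are

$$H(t,x,p)=\max_{v\in F(t,x)}\langle p,v\rangle,\qquad \bar H(z,q)=\max_{v\in G(z)}\langle q,v\rangle .$$

We use three standard consequences of (H1), valid in both directions of time [3]:

- Uniform limits of solutions are solutions.
- Every $v\in G(z)$ is the initial velocity of a solution.
- Given a solution $z(\cdot)$ and a point $y$, some solution from $y$ satisfies $|y(s)-z(s)|\le e^{ks}|y-z(0)|$ (Filippov's theorem).

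**Lemma 2.** *Let $\Theta$ be a map from a convex set $X$ into $\mathbb R^{1+n}$, and let $N$ be a bounded matrix function on $X$. Suppose both have bounded Lipschitz derivatives. Then $N(\cdot)G(\Theta(\cdot))$ satisfies (H1) and (H2) on $X$ with another constant.*

*Proof.* Only (H2) for $|h|\le1$ needs proof. The points $\Theta(\xi\pm h)$ are $O(|h|)$ apart, and their midpoint is within $O(|h|^2)$ of $\Theta(\xi)$. So each $v\in G(\Theta(\xi))$ admits $v_\pm\in G(\Theta(\xi\pm h))$ with $v_\pm-v=O(|h|)$ and $v_++v_--2v=O(|h|^2)$. With $N=N(\xi)$ and $N_\pm=N(\xi\pm h)$, we get $N_+v_+-N_-v_-=O(|h|)$ and

$$N_+v_++N_-v_--2Nv=\sum_\pm(N_\pm-N)(v_\pm-v)+(N_++N_--2N)v+N(v_++v_--2v)=O(|h|^2).\qquad\square$$

**Remark.** The same computation applies to the product of $F$ with a smooth cutoff function. Hence results that are local about an arc need (H1) and (H2) only near its graph.

**Definition.** A *barrier* is a $C^{1,1}$ function $\phi$ on $\mathbb R^{1+n}$ such that $\nabla\phi\neq0$ wherever $\phi=0$ and, for some constant $\gamma$,

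$$\bar H(z,\nabla\phi)=\phi_t+H(t,x,\phi_x)\le\gamma|\phi| . \tag{1}$$

The zero set of a barrier is a $C^{1,1}$ hypersurface. By Gronwall's inequality, no trajectory can leave $\{\phi<0\}$ or $\{\phi\le0\}$. If $\phi$ vanishes along a trajectory on an interval of positive length, then $\phi_x\ne0$ along it, because $\phi_x=0$ would force $\phi_t=0$ as well.

## 4. The Separation Theorem

A trajectory on $[s,s']$, where $s\le s'$, *leads from $A$ to $B$* if $(s,x(s))\in A$ and $(s',x(s'))\in B$.

**Theorem 1.** *Let $A$ and $B$ be bounded subsets of $\mathbb R^{1+n}$ with interior balls. Then no trajectory leads from $A$ to $B$ if and only if there is a barrier with $\phi<0$ on $A$ and $\phi>0$ on $B$.*

*Let $\Sigma$ be the union of the graphs of the trajectories leading from $\operatorname{cl}A$ to $\operatorname{cl}B$. The barrier vanishes on $\Sigma$. It can be chosen so that, off $\Sigma$, it is of class $C^\infty$ and (1) is strict.*

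**Remark.** Some condition like that of interior balls is unavoidable, since a $C^{1,1}$ hypersurface has tangent balls on both sides. The open $r$-neighborhoods of arbitrary bounded sets satisfy it. Thus the largest margin $r$ by which two sets fail to be joined is itself certified by a barrier.

The "if" part and the vanishing on $\Sigma$ follow from Gronwall's inequality. Until the end of the proof in Section 6, assume that no trajectory leads from $A$ to $B$. We first show that interior balls propagate, by a semiconcavity argument of the kind used in [6] and [9].

**Lemma 3.** *Given $r,S_0>0$, there is $\rho>0$ with the following property. For every $c$ and every $S\le S_0$, the endpoints $z(S)$ of the solutions of $z'\in G(z)$ with $z(0)\in D(c,r)$ form a union of open balls of radius $\rho$. The same holds for $-G$.*

*Proof.* The function $\ell(z)=\min\{|z-c|^2-r^2,\,1\}$ is Lipschitz and $1$-semiconcave. Let

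$$V(y)=\min\{\ell(z(0)) : z'\in G(z),\ z(S)=y\}.$$

Then $V$ is Lipschitz, and the set of endpoints is $\{V<0\}$. Fix $y$ and a minimizing solution $z(\cdot)$.

For a pair $z_\pm$ put $d=(z_+-z_-)/2$ and $e=(z_++z_-)/2-z(s)$. Consider the pairs $v_\pm\in G(z_\pm)$ satisfying

$$|v_+-v_-|\le k|d|,\qquad |v_++v_--2z'(s)|\le k|d|^2+2k|e| .$$

By (H1) and (H2) they form a nonempty compact convex set. This set is measurable in $s$ and has closed graph in $z_\pm$, so the associated inclusion can be solved backward from $z_\pm(S)=y\pm h$ (see [12]). Gronwall's inequality gives $d(0)=O(|h|)$ and $e(0)=O(|h|^2)$. Therefore

$$V(y+h)+V(y-h)\le 2\ell(z(0)+e(0))+2|d(0)|^2\le 2V(y)+2K|h|^2 ,$$

where $K\ge1$ depends only on $k$, $r$, and $S_0$. Thus $V$ is $K$-semiconcave.

Now let $V(y)<0$ and $\sigma=|z(0)-c|$, so that $V(y)=\sigma^2-r^2$. If $\sigma>0$, move $z(0)$ a small distance $\varepsilon$ toward $c$. Filippov's theorem gives a point within $e^{kS}\varepsilon$ of $y$ where $V\le V(y)-2\sigma\varepsilon+\varepsilon^2$. In every case, then, $V$ has a supergradient $q$ at $y$ with $|q|\ge2\sigma e^{-kS}$. So $\{V<0\}$ contains

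$$\{y' : V(y)+\langle q,y'-y\rangle+K|y'-y|^2<0\}.$$

This is a ball containing $y$. Its squared radius is $(r^2-\sigma^2)/K+|q|^2/(4K^2)$, which is at least $r^2e^{-2kS_0}/K^2$. $\square$

Choose $\tau$ with $\operatorname{cl}A\cup\operatorname{cl}B\subset\{|t|<\tau\}$, and define

$$P=\{\text{points reachable from }A\}\cup\{t>\tau\},\qquad Q=\{\text{points from which }B\text{ is reachable}\}\cup\{t<-\tau\}.$$

These sets are disjoint. By Lemma 3 both are unions of open balls of some radius $\rho$, which we call $\rho$-balls. By Filippov's theorem $\operatorname{cl}P$ is forward invariant and $\operatorname{cl}Q$ is backward invariant. Together with compactness of trajectories, the same theorem shows that

$$\Sigma=\operatorname{cl}P\cap\operatorname{cl}Q .$$

This set is compact. If it is empty, Lemmas 4 and 5 are not needed.

We next describe $P$ and $Q$ near $\Sigma$ by their heights along a transversal field.

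**Lemma 4.** *There is a smooth compactly supported vector field $Z$ such that, for all sufficiently small $\delta>0$, there are an open neighborhood $O$ of $\Sigma$ and functions $\eta_Q\le\eta_P$ from $O$ to $[-\delta/2,\delta/2]$ with these properties:*

*(a) For $z\in O$ and $|\eta|\le\delta$, the point $z-\eta Z(z)$ lies in $\operatorname{cl}P$ exactly when $\eta\ge\eta_P(z)$, and in $\operatorname{cl}Q$ exactly when $\eta\le\eta_Q(z)$.*

*(b) The functions $\eta_P$ and $-\eta_Q$ vanish on $\Sigma$. They are locally Lipschitz and locally semiconcave, with uniform constants.*

*(c) At each point of $\Sigma$, the function $\eta_P$ is touched from above by a smooth function with nonzero gradient.*

*Proof.* Passing to limits of centers shows that each point of $\operatorname{cl}P$ lies in the closure of a $\rho$-ball contained in $P$, and likewise for $Q$. At $z\in\Sigma$ any two such balls, one in $P$ and one in $Q$, are disjoint and hence tangent at $z$. They are therefore unique, with centers $z-\rho\nu(z)$ and $z+\rho\nu(z)$ for a unit vector $\nu(z)$. Uniqueness implies that $\nu$ is continuous. Choose $Z$ with $|Z-\nu|<1/4$ on $\Sigma$.

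Put $I(z)=\{z-\eta Z(z):|\eta|\le\delta\}$. For small $\delta$ the following holds. If $\operatorname{dist}(z,\Sigma)<\delta$ and the closure of a ball $D(c,\rho)\subset P$ meets $I(z)$, then

$$\langle y-c,Z(z)\rangle>\rho/2\quad\text{for all }y\in I(z). \tag{2}$$

Otherwise a limit as $\delta\to0$ would give a point $z\in\Sigma$ with $c=z-\rho\nu(z)$ and $\langle\nu(z),Z(z)\rangle\le1/2$.

By (2), $|z-\eta Z(z)-c|^2$ has derivative less than $-\rho$ in $\eta$. So if one point of $I(z)$ lies in $\operatorname{cl}P$, all points with larger $\eta$ lie in $P$. Symmetrically, if one point lies in $\operatorname{cl}Q$, all points with smaller $\eta$ lie in $Q$.

In particular $z-\frac\delta2Z(z)\in P$ and $z+\frac\delta2Z(z)\in Q$ for $z\in\Sigma$. This persists on a neighborhood $O$ of $\Sigma$ within distance $\delta$ of it. Statement (a) now defines $\eta_P$ and $\eta_Q$ on $O$. Since $P\cap Q=\emptyset$, we have $\eta_Q\le\eta_P$. Both take values in $[-\delta/2,\delta/2]$ and vanish on $\Sigma$.

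Fix $z\in O$. The point $z-\eta_P(z)Z(z)$ is on the boundary of some $D(c,\rho)\subset P$. By (2) and the implicit function theorem, the equation $|z'-\eta Z(z')-c|^2=\rho^2$ defines a smooth function $\eta=\eta_c(z')$ near $z$. The size of its domain and its $C^2$ bounds are independent of $z$. By (a), $\eta_P\le\eta_c$ near $z$, with equality at $z$. This proves (b) for $\eta_P$, and $\eta_Q$ is treated in the same way. For $z\in\Sigma$ we have $\nabla\eta_c(z)=\nu(z)/\langle\nu(z),Z(z)\rangle$, which proves (c). $\square$

## 5. A Barrier near the Contact Set

Only the zero level of $\eta_P$ bounds an invariant set of $G$. The other levels bound locally invariant sets of the displaced inclusions

$$G_\eta(z)=(I-\eta\, Z'(z))^{-1}\,G(z-\eta Z(z)),\qquad |\eta|\le\delta ,$$

where $Z'$ is the Jacobian matrix of $Z$. Fix $\delta$ so small that the inverses are uniformly bounded and the time component of every vector in $G_\eta(z)$ is at least $1/2$. Let

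$$\mathcal H(z,\eta,q)=\max_{v\in G_\eta(z)}\langle q,v\rangle,\qquad e_0=(1,0)\in\mathbb R^{1+n}.$$

Then $\mathcal H$ is continuous and sublinear in $q$, and $\mathcal H(z,0,q)=\bar H(z,q)$. By Lemma 2, $G_\eta(z)$ satisfies (H1) and (H2) in the variables $(z,\eta)$. So for some $\kappa\ge1$,

$$|\mathcal H(z,\eta,q)|\le\kappa|q|,\qquad |\mathcal H(z,\eta,q)-\mathcal H(z,\eta',q)|\le\kappa|q|\,|\eta-\eta'|,\qquad \mathcal H(z,\eta,-e_0)\le-\tfrac12 . \tag{3}$$

Suppose that $(z,\eta,q)$ is the midpoint of $(z_\pm,\eta_\pm,q_\pm)$, and put $d=|z_+-z_-|+|\eta_+-\eta_-|$. After enlarging $\kappa$, we also have

$$2\mathcal H(z,\eta,q)\le\mathcal H(z_+,\eta_+,q_+)+\mathcal H(z_-,\eta_-,q_-)+\kappa\big(d\,|q_+-q_-|+d^2|q|\big). \tag{4}$$

To see this, apply (H2) to a vector attaining the maximum on the left, and use

$$\langle q_+,v_+\rangle+\langle q_-,v_-\rangle=\langle q,v_++v_-\rangle+\tfrac12\langle q_+-q_-,v_+-v_-\rangle .$$

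Finally, at every point of $O$ where $\eta_P$ is differentiable,

$$\mathcal H(z,\eta_P(z),\nabla\eta_P(z))\le0 . \tag{5}$$

Indeed, put $\eta=\eta_P(z)$ and take $v\in G(z-\eta Z(z))$. A solution $y(\cdot)$ from $z-\eta Z(z)$ with initial velocity $v$ stays in $\operatorname{cl}P$. For small $s$ define $z(s)$ near $z$ by $z(s)-\eta Z(z(s))=y(s)$. Then $z'(0)=(I-\eta Z'(z))^{-1}v$, and $\eta_P(z(s))\le\eta$ by Lemma 4(a). Differentiating at $s=0$ gives (5).

The next lemma is the main step of the proof.

**Lemma 5.** *On some neighborhood of $\Sigma$ there is a Lipschitz function $\beta$ of class $C^{1,1}$ such that*

$$\eta_Q\le\beta\le\eta_P\qquad\text{and}\qquad\mathcal H(z,\beta,\nabla\beta)\le0 .$$

*Proof.* We choose the constants, define $\beta$ as an envelope, and then bound its second differences from below.

*The constants.* Let $\Sigma^\varepsilon$ be the open $\varepsilon$-neighborhood of $\Sigma$. For small $\varepsilon$ take a smooth cutoff $0\le\zeta\le1$ that equals $1$ on $\Sigma^\varepsilon$, is supported in $\Sigma^{3\varepsilon}$, and has $|\nabla\zeta|=O(1/\varepsilon)$. Extend $\zeta\eta_P$ and $\zeta\eta_Q$ by zero.

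By Lemma 4(b), $\eta_P$ and $\eta_Q$ are $O(\operatorname{dist}(\cdot,\Sigma))$. So the two products are bounded by a positive number $\varepsilon_1=O(\varepsilon)$, and they are $L$-Lipschitz with $L\ge1$ independent of $\varepsilon$. The product rule for second differences shows that $\zeta\eta_P$ and $-\zeta\eta_Q$ are semiconcave.

Put $\lambda=224\,\kappa L$. Choose a smooth function $w\ge1$ of $t$ alone, constant for large positive and for large negative $t$, such that

$$|w'|\le\lambda w\ \text{ everywhere},\qquad w'=-\lambda w\ \text{ for }|t|\le\tau+1 .$$

Let $W$ bound $w$, $|w'|$, and $|w''|$. Now fix $\varepsilon<1$ so small that

$$\varepsilon_1\le\min\{\delta/2,\ L/(2W)\}.$$

Then fix $K\ge\varepsilon_1W$ such that $\zeta\eta_P$ and $-\zeta\eta_Q$ are $K$-semiconcave. Lastly, take a smooth $\chi\ge0$ that vanishes near $\Sigma$ and equals $\kappa L$ outside $\Sigma^\varepsilon$.

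*The envelope.* Let $\mathcal A$ be the class of $L$-Lipschitz, $K$-semiconcave functions $\psi$ on $\mathbb R^{1+n}$ satisfying

$$\zeta\eta_Q\le\psi\le\delta,\qquad \mathcal H(z,\psi,\nabla\psi)\le\chi(z)\quad\text{a.e.} \tag{6}$$

Outside $\Sigma^\varepsilon$ the differential inequality holds automatically, by (3). Hence $\zeta\eta_P\in\mathcal A$ by (5). The class is closed under finite minima and locally uniform limits. Since it is equi-Lipschitz, its infimum $\beta$ is a locally uniform limit of finite minima. Thus $\beta\in\mathcal A$ and $\zeta\eta_Q\le\beta\le\zeta\eta_P$. In particular $|\beta|\le\varepsilon_1$.

*The second differences.* For $r>0$ put

$$M=\sup\{-\Delta_h\beta(z)/w(z) : z\in\mathbb R^{1+n},\ |h|\le r\}\le2Lr,\qquad M_0=8K+\|D^2\chi\|_\infty+8\kappa L^3 .$$

We claim that $M\le M_0r^2$ for all small $r$. Suppose instead that $M>M_0r^2$. Fix $|h|\le r$ and define

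$$\bar\beta(z)=\tfrac12\big(\beta(z+h)+\beta(z-h)\big),\qquad \theta=\frac{M}{8\varepsilon_1},\qquad \psi=(1-\theta)\bar\beta+\tfrac14Mw .$$

Here $r$ is taken so small that $\theta\le1$, $\lambda r\le1$, and $MW\le\delta$. Since $|\theta\bar\beta|\le M/8$,

$$\tfrac18Mw\le\psi-\bar\beta\le\tfrac38Mw . \tag{7}$$

We show that $\psi\in\mathcal A$. Its Lipschitz constant is at most $(1-\theta)L+MW/4\le L$, and its semiconcavity constant is at most $(1-\theta)K+MW/8\le K$. We have $\bar\beta\ge\zeta\eta_Q-Kr^2$ and $M>8Kr^2$, so (7) gives $\zeta\eta_Q\le\psi\le\delta$.

It remains to check the differential inequality for $|t|\le\tau+1$. For almost every $z$, the function $\beta$ is differentiable at $z$ and $z\pm h$ and satisfies (6) there. Put $q_\pm=\nabla\beta(z\pm h)$. Since $\lambda r\le1$, we have $w(z\pm h)\le3w(z)$. Two applications of Lemma 1 with $S=3Mw(z)$ give

$$r|q_+-q_-|\le12Mw(z)+8Kr^2\le13Mw(z).$$

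Apply (4) with $z_\pm=z\pm h$ and $\eta_\pm=\beta(z\pm h)$, so that $d\le4Lr$. We obtain

$$\mathcal H(z,\bar\beta,\nabla\bar\beta)\le\chi(z)+\|D^2\chi\|_\infty r^2+26\kappa LMw+8\kappa L^3r^2\le\chi(z)+27\kappa LMw .$$

By (3) and (7), it follows that $\mathcal H(z,\psi,\nabla\bar\beta)\le\chi(z)+28\kappa LMw$. Now $\nabla\psi=(1-\theta)\nabla\bar\beta-\frac14\lambda Mw\,e_0$, so sublinearity and (3) yield

$$\mathcal H(z,\psi,\nabla\psi)\le(1-\theta)\big(\chi(z)+28\kappa LMw\big)-\tfrac18\lambda Mw\le\chi(z).$$

Thus $\psi\in\mathcal A$, and so $\beta\le\psi$. By (7),

$$-\Delta_h\beta=2(\beta-\bar\beta)\le\tfrac34Mw .$$

Taking the supremum over $z$ and $h$ gives $M\le\frac34M$. This contradiction proves the claim.

With $r=|h|$, the claim shows that $-\beta$ is semiconcave. Hence $\beta$ is of class $C^{1,1}$, and (6) holds for it everywhere. Near $\Sigma$ we have $\zeta=1$ and $\chi=0$, which finishes the proof. $\square$

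Lemma 4 and (3) now show that, near $\Sigma$ and for some constant $\gamma\ge0$,

$$\beta\le0\ \text{on }\operatorname{cl}P,\qquad \beta\ge0\ \text{on }\operatorname{cl}Q,\qquad \nabla\beta\ne0\ \text{on }\Sigma,\qquad \bar H(z,\nabla\beta)\le\gamma|\beta| . \tag{8}$$

## 6. The Global Barrier

Away from $\Sigma$ there is room for ordinary smoothing, as in [13].

**Lemma 6.** *For each $\Lambda>0$ there are $C^\infty$ functions $V_P,V_Q\ge0$, vanishing exactly on $\operatorname{cl}P$ and $\operatorname{cl}Q$ respectively, such that*

$$\bar H(z,\nabla V_P)\le-\Lambda V_P,\qquad \bar H(z,-\nabla V_Q)\le-\Lambda V_Q .$$

*Proof.* Let $\sigma(z)=e^{-2kt}\operatorname{dist}(z,P)$. By Filippov's theorem and the invariance of $\operatorname{cl}P$, we have $\bar H(z,\nabla\sigma)\le-k\sigma$ almost everywhere. Since $\{t>\tau\}\subset P\subset\{t>-\tau\}$, the function $\sigma$ is Lipschitz on each half-space $\{t\ge-c\}$ and tends to infinity uniformly as $t\to-\infty$.

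Choose $c$ so that the mollifications $\sigma_\varepsilon$, $\varepsilon\le1$, exceed $2$ for $t<-c$. For $t\ge-c$, convexity of $\bar H$ in $q$ and (H1) give, uniformly,

$$\sigma_\varepsilon=\sigma+O(\varepsilon),\qquad \bar H(z,\nabla\sigma_\varepsilon)\le-k\sigma_\varepsilon+O(\varepsilon).$$

For $j\ge1$ let $\xi_j$ be smooth and nondecreasing, with value $0$ below $1/j$ and value $1$ above $2/j$. If $\varepsilon_j$ is small, then $V_j=\xi_j(\sigma_{\varepsilon_j})$ vanishes on $\operatorname{cl}P$, equals $1$ where $\sigma\ge3/j$, and satisfies $\bar H(z,\nabla V_j)\le0$.

Put $V_P=e^{-\Lambda t}\sum_jc_jV_j$, with $c_j>0$ so small that the series converges locally with all derivatives. This function has the required properties. Reversing time gives $V_Q$. $\square$

*Proof of Theorem 1.* Take a smooth cutoff $0\le\zeta\le1$ that equals $1$ near $\Sigma$ and has compact support in the set where (8) holds. If $\Sigma$ is empty, take $\zeta=0$ and $\gamma=0$. Apply Lemma 6 with $\Lambda=\gamma+2$, and put

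$$\phi=\zeta\beta+N(V_P-V_Q),\qquad V=V_P+V_Q .$$

The function $V$ is positive off $\Sigma$, so we can choose $N>0$ with $k|\beta||\nabla\zeta|\le NV$. Since $|\zeta\beta|\le|\phi|+NV$, sublinearity gives

$$\bar H(z,\nabla\phi)\le\gamma|\zeta\beta|+k|\beta||\nabla\zeta|-(\gamma+2)NV\le\gamma|\phi|-NV .$$

Thus (1) holds, strictly off $\Sigma$. In particular $\nabla\phi\ne0$ at every zero of $\phi$ outside $\Sigma$. On $\Sigma$ both $V_P$ and $V_Q$ attain their minimum, so $\nabla\phi=\nabla\beta\ne0$ there.

By (8), $\phi<0$ on $\operatorname{cl}P\setminus\Sigma$ and $\phi>0$ on $\operatorname{cl}Q\setminus\Sigma$. These sets contain $A$ and $B$ respectively, so $\phi$ is a barrier with the required signs.

It remains to smooth $\phi$ off $\Sigma$. Let $\{\vartheta_j\}$ be a locally finite smooth partition of unity, with compact supports, on the complement of $\Sigma$. Let $E_j$ be the difference between a mollification of $\zeta\beta$ and $\zeta\beta$ itself. Put $E=\sum_j\vartheta_jE_j$ off $\Sigma$ and $E=0$ on $\Sigma$.

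The $E_j$ have uniformly bounded second derivatives and can be made arbitrarily small in $C^1$. We can therefore arrange that $D^2E$ is bounded off $\Sigma$ and that $|E|+|\nabla E|$ lies below any prescribed positive continuous function there. Choose this function below $\operatorname{dist}(\cdot,\Sigma)^2$, and small enough to preserve strict (1) and the two sign conditions. Then $E$ is of class $C^{1,1}$, and $E$ and $\nabla E$ vanish on $\Sigma$. The barrier $\phi+E$ has all the stated properties. $\square$

We also need the theorem with fixed initial and final times.

**Theorem 2.** *Let $A_0$ and $B_0$ be bounded subsets of $\mathbb R^n$ with interior balls. There is no trajectory with $x(0)\in A_0$ and $x(T)\in B_0$ if and only if there is a barrier with $\phi(0,\cdot)<0$ on $A_0$ and $\phi(T,\cdot)>0$ on $B_0$.*

*Proof.* Only necessity needs proof. We thicken $A_0$ in time. Let $A_0$ be a union of balls $D(c,r)$. For each of them and each $x_*\in D(c,r)$ put

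$$\ell(x)=|x-c|^2-r^2,\qquad p_*=\nabla\ell(x_*),\qquad H_*=H(0,x_*,p_*),$$

$$m(t,x)=\ell(x_*)+\langle p_*,x-x_*\rangle-tH_*+K\big(t^2+|x-x_*|^2\big).$$

For $K\ge1$ the set $\{m<0\}$ is a ball of radius at least $r/K$ containing $(0,x_*)$. For large $K$ it lies in $\{|t|<T/2\}$.

If $t\le0$, then by (H1) every trajectory through $(t,x)$ satisfies

$$\langle p_*,x(0)-x\rangle\le-tH_*+O\big(t^2+|x-x_*|^2\big).$$

If $t\ge0$, the same holds for some trajectory through $(t,x)$. To obtain it, take $v_*\in F(0,x_*)$ attaining $H_*$ and use as velocity the point of $F$ nearest to $v_*$. In both cases $\ell(x(0))\le m(t,x)$, once $K$ is large in terms of $k$ and $r$.

Let $A$ be the union of the balls $\{m<0\}$. It is bounded, has interior balls, and contains $\{0\}\times A_0$. Every trajectory through a point of $A$ with $t\le0$ has $x(0)\in A_0$, and every point of $A$ with $t\ge0$ is reached from $\{0\}\times A_0$.

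Reversing time gives a corresponding set $B\subset\{|t-T|<T/2\}$. A trajectory leading from $A$ to $B$ could be restricted or prolonged to one with $x(0)\in A_0$ and $x(T)\in B_0$. So there is none, and Theorem 1 applies. $\square$

## 7. Second-Order Conditions for $(P_D)$

The first consequence is an exact description of the proximal normals and supporting quadrics of the reachable set. For initial sets with interior balls it supplies a converse to the outer estimate of proximal normals in [19, Section 4].

**Theorem 3.** *Let $C_0$ be the closure of a bounded set with interior balls. Let $x_T\in R(T)$, let $\xi\ne0$, and let $S$ be a symmetric matrix. The inequality*

$$\langle\xi,x-x_T\rangle\le\langle S(x-x_T),x-x_T\rangle \tag{9}$$

*holds for all $x\in R(T)$ near $x_T$ if and only if there is a barrier such that $\phi(0,\cdot)\le0$ on $C_0$ and (9) holds for all $x$ near $x_T$ with $\phi(T,x)\le0$.*

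*The nonzero proximal normals to $R(T)$ at $x_T$ are exactly the nonzero vectors $\phi_x(T,x_T)$, where $\phi$ is a barrier with $\phi(0,\cdot)\le0$ on $C_0$ and $\phi(T,x_T)=0$.*

*Proof.* If $\phi(0,\cdot)\le0$ on $C_0$, then $R(T)\subset\{\phi(T,\cdot)\le0\}$. This gives sufficiency. It also shows that $\phi_x(T,x_T)$ is a proximal normal when $\phi(T,x_T)=0$.

Conversely, suppose (9) holds on $R(T)$ near $x_T$. The set where (9) fails has a smooth boundary near $x_T$. So it coincides near $x_T$ with a bounded set $B_0$ that has interior balls and misses $R(T)$. Theorem 2 gives the required barrier. It vanishes along any trajectory from $C_0$ to $x_T$, so $\phi_x(T,x_T)\neq0$. Since $\phi(T,\cdot)>0$ on $B_0$, this vector is a positive multiple of $\xi$. Rescaling $\phi$ completes the proof. $\square$

As in [19], a *tube* about an admissible arc $\bar x$ is a relatively open subset $\Omega$ of $[0,T]\times\mathbb R^n$ containing its graph. The arc is a *local solution* if it is optimal among the admissible arcs in some tube. The set of improving endpoints is

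$$C_-=\{x\in C_1 : g(x)<g(\bar x(T))\}.$$

Let $R_\Omega(t)$ be the set of points reached at time $t$ from $C_0$ within $\Omega$. Let $I_\Omega(t)$ be the set of points at time $t$ from which $C_-$ is reached at time $T$ within $\Omega$.

**Definition.** A *barrier along $\bar x$ on $[a,b]$* is a $C^{1,1}$ function $\phi$ that satisfies (1) near the graph of $\bar x|_{[a,b]}$, with $\phi(t,\bar x(t))=0$ and $\phi_x(t,\bar x(t))\ne0$ for all $t\in[a,b]$.

**Theorem 4.** *Let $\bar x$ be admissible for $(P_D)$.*

*(a) Suppose that $C_0$ coincides near $\bar x(0)$ with the closure of a set with interior balls. Suppose also that $\bar x(T)\in\operatorname{cl}C_-$ and that $C_-$ coincides near $\bar x(T)$ with a set with interior balls. Then $\bar x$ is a local solution if and only if there is a barrier along $\bar x$ on $[0,T]$ such that*

$$\phi(0,\cdot)\le0\ \text{ on } C_0\text{ near }\bar x(0),\qquad \phi(T,\cdot)>0\ \text{ on }C_-\text{ near }\bar x(T).$$

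*(b) Let $C_0$, $C_1$, and $g$ be arbitrary, let $\bar x$ be a local solution relative to $\Omega$, and let $0\le a<b\le T$. Suppose $R_\Omega(a)$ and $I_\Omega(b)$ contain open balls having $\bar x(a)$ and $\bar x(b)$, respectively, on their boundaries. Then there is a barrier along $\bar x$ on $[a,b]$.*

*Proof.* Sufficiency in (a) follows from Gronwall's inequality in a small tube. The other assertions follow from the claim below. In (a) we apply it after shrinking the tube and discarding distant balls. In (b) we apply it to the two given balls.

*Claim.* Let $A_0$ and $B_0$ be bounded sets with interior balls, with $\bar x(a)\in\operatorname{cl}A_0$ and $\bar x(b)\in\operatorname{cl}B_0$. Suppose no trajectory on $[a,b]$ joins them within $\Omega$. Then there is a barrier along $\bar x$ on $[a,b]$ with $\phi(a,\cdot)<0$ on $A_0$ and $\phi(b,\cdot)>0$ on $B_0$.

To prove it we add a state variable, as in the proof of [19, Theorem 5]. Take a smooth function $0\le\chi\le1$ that vanishes near the graph of $\bar x|_{[a,b]}$ and equals $1$ outside a small neighborhood of that graph. Since velocities are bounded, there is $\sigma>0$ such that every trajectory on $[a,b]$ not contained in $\Omega$ has $\int_a^b\chi(t,x(t))\,dt\ge\sigma$. The extended inclusion

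$$x_0'=\chi(t,x),\qquad x'\in F(t,x)$$

satisfies (H1) and (H2).

Let $r\le\sigma/4$ be a radius of interior balls for both sets. Let $\tilde A$ be the union of the balls $D((c_0,c),r)$ with $|c_0|\le\sigma/4$ and $D(c,r)\subset A_0$, and define $\tilde B$ in the same way. Then

$$[-\sigma/4,\sigma/4]\times A_0\subset\tilde A\subset(-\sigma/2,\sigma/2)\times A_0 ,$$

and similarly for $\tilde B$. A trajectory joining $\tilde A$ to $\tilde B$ would have $\int\chi<\sigma$, so it would join $A_0$ to $B_0$ within $\Omega$. Hence Theorem 2, applied on $[a,b]$, gives a barrier $\tilde\phi(t,x_0,x)$.

For every $|c_0|\le\sigma/4$ the arc $(c_0,\bar x(\cdot))$ joins $\operatorname{cl}\tilde A$ to $\operatorname{cl}\tilde B$, so $\tilde\phi$ vanishes along it. It follows that $\tilde\phi_{x_0}=0$ at $(t,0,\bar x(t))$, and therefore $\tilde\phi_x\ne0$ there. Since $\chi=0$ near the graph of $\bar x$, the function $\phi(t,x)=\tilde\phi(t,0,x)$ proves the claim. $\square$

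For general endpoint constraints we have obtained only the necessary condition (b), and only under its ball hypothesis.

**Remark.** Theorem 4 covers problems with no differentiable verification function. Consider minimizing $-x(T)$ subject to $x'=ux$, $|u|\le1$, and $x(0)\le0$. The arc $\bar x=0$ is optimal, and $\phi=x$ is a barrier.

A verification function $V$ would be nondecreasing along trajectories, with $V(0,x)\ge0$ for $x\le0$ and $V(T,x)\le-x$. For each constant control $u$ this gives $V(0,x)\le-e^{uT}x$, with equality at $x=0$. So $V(0,\cdot)$ cannot be differentiable at $0$.

## 8. Application to Optimal Control Problems

Let $(P_C)$ be the problem of minimizing $g(x(T))$ subject to

$$x'=f(t,x,u),\qquad u(t)\in U,\qquad x(0)\in C_0,\qquad x(T)\in C_1 .$$

Assume that $f$ and $g$ are of class $C^2$, that $U\subset\mathbb R^l$ is compact, and that $C_0$ and $C_1$ are $C^2$ submanifolds, possibly points. The sets $f(t,x,U)$ need not be convex, and barriers refer to $F=\operatorname{co}f(\cdot,\cdot,U)$.

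A bar denotes evaluation along a local solution $(\bar x,\bar u)$. A *variation* is a pair $(y,v)$ with $v\in L^\infty$ and $y'=\bar f_xy+\bar f_uv$. We call $n$ variations $(y_j,v_j)$ a *frame* if $\bar u+\sum_j\alpha_jv_j\in U$ almost everywhere for all small $\alpha\in\mathbb R^n$ with $\alpha_1\ge0$.

**Theorem 5.** *Let $(\bar x,\bar u)$ be a local solution of $(P_C)$, and let $0\le a<b\le T$. Assume:*

*(i) There is a frame on $[0,a]$ with all $y_j(0)$ tangent to $C_0$ and with $y_1(a),\dots,y_n(a)$ linearly independent.*

*(ii) There is a frame on $[b,T]$ with all $y_j(T)$ tangent to $C_1$, with $y_1(b),\dots,y_n(b)$ linearly independent, and with $\bar g'y_1(T)<0$ and $\bar g'y_j(T)=0$ for $j\ge2$.*

*Then there is a barrier $\phi$ along $\bar x$ on $[a,b]$. It satisfies $\phi_x(t,\bar x(t))=\mu(t)p(t)$, where $\mu>0$ is continuous and $p\neq0$ obeys*

$$-p'=\bar f_x^Tp,\qquad \langle p,\bar f\rangle=\max_{u\in U}\langle p,f(t,\bar x(t),u)\rangle\quad\text{a.e.}$$

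*For $y\perp p(t)$ put*

$$\omega(t,y)=\limsup_{\varepsilon\downarrow0}\frac{\phi(t,\bar x(t)+\varepsilon y)}{\mu(t)\,\varepsilon^2}.$$

*Then $|\omega(t,y)|\le K|y|^2$ for some $K$. Moreover, let $a\le s<s'\le b$, and let $(y,v)$ be a variation with $\bar u+\varepsilon v\in U$ for small $\varepsilon>0$ and with $y\perp p$ at $s$ and $s'$. Then*

$$\omega(s',y(s'))-\omega(s,y(s))+\frac12\int_s^{s'}\big\langle p,\bar f''((y,v),(y,v))\big\rangle\,dt\le0, \tag{10}$$

*where $f''$ is the second derivative in $(x,u)$.*

*Proof.* Choose a $C^2$ map $\alpha\mapsto x_\alpha(0)\in C_0$ through $\bar x(0)$ with partial derivatives $y_j(0)$, and apply the controls $\bar u+\sum_j\alpha_jv_j$. By (i), $\alpha\mapsto x_\alpha(a)$ is a $C^2$ local diffeomorphism. The image of a small half-ball $\{\alpha_1>0\}$ is reachable from $C_0$ within the tube. It contains an open ball $A_0$ with $\bar x(a)$ on its boundary.

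By (ii), $g-g(\bar x(T))$ is a coordinate in some $C^2$ chart of $C_1$. Take $x_\alpha(T)$ linear in this chart, with partial derivatives $y_j(T)$. Then $x_\alpha(T)\in C_-$ for small $\alpha$ with $\alpha_1>0$. Solving backward gives an open ball $B_0$, with $\bar x(b)$ on its boundary, from which $C_-$ is reachable within the tube.

By optimality, no trajectory of the control system joins $A_0$ to $B_0$ within the tube. The balls and the tube are open, so by the relaxation theorem [3] no trajectory of $F$ does either. The claim in the proof of Theorem 4 gives $\phi$.

Near $\bar x$, the flow of the control $\bar u$ carries $\{\phi(a,\cdot)\le0\}$ into $\{\phi(t,\cdot)\le0\}$. Hence the outer normal is transported by the adjoint equation, which gives $p$ and $\mu$. The maximum condition follows from (1) and the identity $\phi(t,\bar x(t))=0$. The bound on $\omega$ holds because $\phi$ is of class $C^{1,1}$.

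To prove (10), fix $\delta>0$ and choose $z_s$ with $\langle p(s),z_s\rangle=-\omega(s,y(s))-\delta$. Start from $\bar x(s)+\varepsilon y(s)+\varepsilon^2z_s$ with the control $\bar u+\varepsilon v$. The resulting trajectory is

$$x_\varepsilon=\bar x+\varepsilon y+\varepsilon^2z+o(\varepsilon^2),\qquad z'=\bar f_xz+\tfrac12\bar f''((y,v),(y,v)),\quad z(s)=z_s .$$

At $t=s$ and $t=s'$ we have

$$\limsup_{\varepsilon\downarrow0}\frac{\phi(t,x_\varepsilon(t))}{\mu(t)\varepsilon^2}=\omega(t,y(t))+\langle p(t),z(t)\rangle .$$

This number is $-\delta$ at $s$, so by (1) it is nonpositive at $s'$. Since $\langle p,z\rangle'=\frac12\langle p,\bar f''((y,v),(y,v))\rangle$, letting $\delta\to0$ gives (10). $\square$

Inequality (10) is an integrated Riccati inequality. For $y(s)=y(s')=0$ it says that the accessory functional is nonnegative, as in [19, Section 8]. We close by showing that $\omega(t,\cdot)$ cannot always be made a quadratic form. The example is suggested by switched systems with no common quadratic Lyapunov function [11].

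**Theorem 6.** *There is a problem in $\mathbb R^3$ with polynomial data and a unique solution, satisfying the assumptions of Theorem 4(a), for which no barrier as in that theorem is of class $C^2$.*

*Proof.* Write $x=(y,x_3)$ with $y\in\mathbb R^2$. Let $U$ be the polytope of $2\times2$ matrices whose absolute row sums are at most $1$. Take $T=3$, $M=3e^6$, and

$$y'=uy,\quad x_3'=0,\qquad C_0=\{x_3+M|y|^2\le0\},\qquad C_1=\mathbb R^3,\qquad g(x)=-x_3-|y|^2 .$$

The maximum norm of $y$ grows at most like $e^t$, so $|y(T)|^2\le2e^6|y(0)|^2$. Hence $g(x(T))\ge e^6|y(0)|^2$ for every admissible arc, and $\bar x=0$ is the only solution. Both $C_0$ and $C_-$ are bounded by paraboloids, so Theorem 4(a) applies.

Suppose the barrier is of class $C^2$. The control $u=0$ shows that $\phi(t,\cdot)\le0$ on $C_0$ near $0$. So $\phi_x(t,0)$ points along the positive $x_3$-axis, and the zero set at time $t$ is a graph $x_3=-q_t(y)+o(|y|^2)$ with $q_t$ a quadratic form.

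The endpoint conditions give $q_0\le M|\cdot|^2$ and $q_T\ge|\cdot|^2$. Trajectories $y(\cdot)$ can be rescaled, so the invariance of $\{\phi\le0\}$ implies that $q_t(y(t))$ is nonincreasing along each of them. These properties survive averaging over the eight signed permutations of $(y_1,y_2)$, which are symmetries of the system. We may therefore assume that $q_t(y)=c(t)|y|^2$, with $1\le c(t)\le M$.

The arc $y(s)=(2e^s,\,2e^s-1)$ is a trajectory, and $|y(s)|^2\ge(1+12s/5)|y(0)|^2$. Starting it at time $t$ gives $c(t)\ge(1+12s/5)\,c(t+s)$. Iterating with $s=T/N$ and letting $N\to\infty$, we obtain

$$3e^6\ge c(0)\ge e^{36/5}c(T)\ge e^{36/5}.$$

This is false, because $e^{6/5}>3$. $\square$
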